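# A Short Proof and a Correction of the Core-Set Bound for Budgeted Treatment Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating heterogeneous treatment effects (HTEs) requires outcomes, which may be expensive to measure. Qin, Wang, and Zhou (2021) bound the estimation error by the training loss on a core-set whose points are copied to stand in for the whole pool. We give a short, self-contained proof of a bound of this form, using only Hoeffding's inequality. When the copies carry independent outcomes, we obtain their inequality with smaller constants and no Rademacher term. When the copies share one outcome, as their definitions prescribe, we show that the published theorem is false in general. Our bound still holds in that case, through an effective sample size, and it implies the published one whenever that size is at least a quarter of the pool. We also give a version that is uniform over a hypothesis class.

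## 1. Introduction

Choosing a treatment for a patient or a customer requires knowing how its effect varies with the covariates. Observational records often supply covariates and treatments cheaply, while each outcome must be paid for. It is then natural to buy outcomes only on a *core-set*, a subset that comes within a small distance $r$ of every unit.

Theorem 4 of Qin et al. (2021) is the main guarantee offered for this strategy. Each unit is replaced by a copy of its nearest core-set point, and the HTE error is bounded through the loss on these copies. The derivation passes through an imported causal bound, a covering theorem, and a lemma that combines Hoeffding's inequality with Rademacher theory.

The statement, however, has a defect. Its deviation term shrinks with the size of the pool, although copying a noisy outcome does not reduce its noise. **Read literally, the theorem is false, so it has no proof at that strength.** We prove its full conclusion when the copies have independent outcomes, and a corrected conclusion when they share them. One argument covers both cases. It works with the conditional expected loss and never introduces the outcomes that were not bought.

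We make three contributions. First, we give this argument, which needs two applications of Hoeffding's inequality and no lemma from earlier HTE work. Second, we extend the bound to hypotheses chosen after seeing the data. Third, we give a counterexample, which shows that our condition for recovering the published inequality can be weakened by at most a constant factor.

Section 2 reviews earlier work, and Section 3 fixes the setting and states the published claim. Section 4 contains the short proof. Section 5 gives the uniform version, Section 6 the counterexample, and Section 7 concludes.

## 2. Related Work

Shalit et al. (2017) bounded the HTE error by two factual losses and a distance between the treated and control distributions. Step 1 of our proof is their argument in condensed form. Sener & Savarese (2018) compared the expected losses at a point and at a nearby core-set point. Qin et al. (2021, Theorem 2) adapted this comparison to the squared loss, and our Step 2 is its pointwise form. Wen et al. (2025) extended the covering approach to counterfactual radii, obtaining a different bound.

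Weighting a labeled point by the number of points nearest to it is a known method for covariate shift (Loog, 2012). Portier et al. (2023) analyze nearest-neighbor estimates by separating sampling error, bias, and outcome noise, and our Step 3 is a decomposition of that kind. The effective sample size goes back to Kish (1965) and appears in the reweighting bounds of Gretton et al. (2009).

The work closest to our correction is Equilbey (2026), on classification. It conditions explicitly on the selection and observes that zero training loss does not justify the bound of Sener & Savarese when labels are random. It also bounds the pool loss by a cell-weighted training loss when the queried labels are deterministic. We treat noisy outcomes and the population HTE error.

Our description of the proof of Qin et al. rests on the statements and sketches in their main text, not on their appendix. None of our results depends on that proof.

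## 3. Problem Setup

Let $X$ be the covariates, $T\in\{0,1\}$ the treatment, and $Y_0,Y_1\in\mathcal Y\subset\mathbb R$ the potential outcomes. We assume SUTVA, consistency, and strong ignorability, and take all functions and suprema to be measurable. Fix a one-to-one representation $\Phi:\mathcal X\to\mathcal Z$, so that conditioning on $x$ is the same as conditioning on $z=\Phi(x)$.

Write $p_t$ for the law of $\Phi(X)$ given $T=t$, and $q_t(y\mid z)$ for the density of $Y_t$ given $z$. By ignorability and consistency, $q_t$ is also the conditional density of the factual outcome in group $t$. For a hypothesis $f:\mathcal Z\times\{0,1\}\to\mathcal Y$ and the loss $l(y,y')=(y-y')^2$, put
$$
g_t(z)=\int_{\mathcal Y} l(y,f(z,t))\,q_t(y\mid z)\,dy,\qquad \epsilon_t=\int g_t\,dp_t .
$$
The estimate $h(x)=f(\Phi(x),1)-f(\Phi(x),0)$ of $\tau(x)=\mathbb E[Y_1-Y_0\mid x]$ has error $\epsilon_{\rm PEHE}(h)=\mathbb E(h(X)-\tau(X))^2$. For a function family $\mathrm G$, let $\mathrm{IPM}_{\mathrm G}=\sup_{g\in \mathrm G}|\int g\,dp_1-\int g\,dp_0|$. The following assumptions are those of Qin et al.

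**Assumption 1.** On $\mathcal Y\times\mathcal Y$, the loss is at most $M$ and is $\lambda$-Lipschitz in each argument. For all $y,t$, the map $z\mapsto q_t(y\mid z)$ is $\lambda_p$-Lipschitz.

**Assumption 2.** For all $y,t$, the map $z\mapsto l(y,f(z,t))$ is $\lambda_l$-Lipschitz. There is a constant $C_\Phi>0$ with $g_t/C_\Phi\in\mathrm G$ for both $t$.

The pool is an i.i.d. sample, and we condition on its treatments. Group $t$ then has a fixed index set $I_t$ of size $m_t\ge1$. The pairs $(z_i,y_i)$ are independent, with $z_i\sim p_t$ and $y_i\sim q_t(\cdot\mid z_i)$ for $i\in I_t$.

**Definition 1 (Augmented core-set).** A core-set of radius $r$ is a set $S_t\subseteq I_t$ in which each $i\in I_t$ is assigned a nearest representative $a(i)$, with $\|z_i-z_{a(i)}\|\le r$. The *design* consists of all covariates, the two core-sets, the map $a$, and $r$. The augmented loss is
$$
\hat\epsilon_t=\frac1{m_t}\sum_{i\in I_t} l\big(y_i',f(z_{a(i)},t)\big),
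$$
where the outcomes $y_i'$ follow one of two conventions.

- *Independent outcomes.* The core-sets are chosen in any way. Given the design, the $y_i'$ are independent draws from $q_t(\cdot\mid z_{a(i)})$.
- *Shared outcomes.* The design is chosen without looking at outcomes, and $y_i'=y_{a(i)}$.

Definitions 4 and 6 of Qin et al. give the shared loss, and only this convention saves queries.

**Definition 2 (Effective sample size).** Collect the terms of $\hat\epsilon_t$ that use the same draw, and write
$$
\hat\epsilon_t=\sum_{j\in J_t}w_j\,l(v_j,f(u_j,t)).
$$
For independent outcomes, $J_t=I_t$ and $(u_j,v_j,w_j)=(z_{a(j)},y_j',1/m_t)$. For shared outcomes, $J_t=S_t$ and $(u_j,v_j,w_j)=(z_j,y_j,|a^{-1}(j)|/m_t)$. The effective sample size is
$$
n_t=\Big(\sum_{j\in J_t}w_j^2\Big)^{-1}.
$$

Under either convention, the design determines the $u_j$ and $w_j$. Given the design, the $v_j$ are independent with densities $q_t(\cdot\mid u_j)$. Independent outcomes give $n_t=m_t$. Shared outcomes give $m_t/K\le n_t\le|S_t|$ if no point is copied more than $K$ times.

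Let $C_M=\lambda_l+\lambda_pM^{3/2}/3$, and let $C_Y$ be any constant with
$$
0\le C_Y\le 2\sum_t\mathbb E\operatorname{Var}(Y_t\mid X).
$$
This includes the constant $4\sigma_Y^2$ inherited from Shalit et al. (2017), since their $\sigma_Y^2$ is at most $\min_t\mathbb E\operatorname{Var}(Y_t\mid X)$. Abbreviate
$$
A(f)=2(\hat\epsilon_0+\hat\epsilon_1)+4rC_M+2C_\Phi\,\mathrm{IPM}_{\mathrm G}-C_Y .
$$
For a class $\mathcal H$ containing $f$, let
$$
\mathfrak R_{m_t}(\mathcal H)=\mathbb E\sup_{f'\in\mathcal H}\frac1{m_t}\sum_{i\in I_t}\sigma_if'(z_i,t)\ \ge 0,
$$
where the $\sigma_i$ are independent uniform signs. **Theorem 4 of Qin et al.** asserts that, with probability at least $1-\delta$,
$$
\epsilon_{\rm PEHE}(h)\le A(f)+\sum_{t}\left(4\lambda\mathfrak R_{m_t}(\mathcal H)+6M\sqrt{\frac{\ln(6/\delta)}{2m_t}}\right).\tag{$\star$}
$$

## 4. Theory

This section uses one outside result, the inequality of Hoeffding (1963). For independent $\xi_j\in[0,M]$ and real constants $c_j$, with probability at least $1-\delta$,
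$$
\sum_jc_j(\mathbb E\xi_j-\xi_j)\le M\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_jc_j^2}.\tag{1}
$$

**Theorem 1.** *Fix $f$ and $\delta\in(0,1)$, and let Assumptions 1 and 2 hold. Under either convention, with probability at least $1-\delta$,*
$$
\epsilon_{\rm PEHE}(h)\le A(f)+2M\left(\sqrt{\frac1{m_0}+\frac1{m_1}}+\sqrt{\frac1{n_0}+\frac1{n_1}}\right)\sqrt{\frac{\ln(2/\delta)}2}.
$$

*Proof. Step 1.* Let $e_t(z)=f(z,t)-\mathbb E[Y_t\mid z]$. Then $(h-\tau)^2=(e_1-e_0)^2\le2e_0^2+2e_1^2$ and $e_t^2=g_t-\operatorname{Var}(Y_t\mid z)$. The law of $\Phi(X)$ is $p_t+P(T\ne t)(p_{1-t}-p_t)$, so
$$
\mathbb E g_t(\Phi(X))\le\epsilon_t+P(T\ne t)\,C_\Phi\mathrm{IPM}_{\mathrm G}.
$$
The two probabilities $P(T\ne t)$ sum to one, and therefore
$$
\epsilon_{\rm PEHE}(h)\le2(\epsilon_0+\epsilon_1)+2C_\Phi\mathrm{IPM}_{\mathrm G}-C_Y.\tag{2}
$$

*Step 2.* Take $z,z'\in\mathcal Z$ and put $b=f(z',t)$. The set $\mathcal Y$ lies in an interval of length $\sqrt M$, which $b$ divides into lengths $\alpha$ and $\beta$. Hence $\int_{\mathcal Y}l(y,b)\,dy\le(\alpha^3+\beta^3)/3\le M^{3/2}/3$, and
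$$
\begin{aligned}
g_t(z)-g_t(z')&=\int_{\mathcal Y}\big[l(y,f(z,t))-l(y,b)\big]q_t(y\mid z)\,dy+\int_{\mathcal Y} l(y,b)\big[q_t(y\mid z)-q_t(y\mid z')\big]dy\\
&\le C_M\|z-z'\|.
\end{aligned}
$$

*Step 3.* Averaging Step 2 over the pairs $(z_i,z_{a(i)})$ gives $\frac1{m_t}\sum_{i\in I_t}g_t(z_i)\le\sum_{j\in J_t}w_jg_t(u_j)+rC_M$. Equivalently,
$$
\epsilon_t\le\hat\epsilon_t+rC_M+\underbrace{\frac1{m_t}\sum_{i\in I_t}\big[\epsilon_t-g_t(z_i)\big]}_{U_t}+\underbrace{\sum_{j\in J_t}w_j\big[g_t(u_j)-l(v_j,f(u_j,t))\big]}_{W_t}.\tag{3}
$$
The sum $U_0+U_1$ has the form in (1), with $\sum c_j^2=1/m_0+1/m_1$. Given the design, so does $W_0+W_1$, with $\sum c_j^2=1/n_0+1/n_1$. Apply (1) to each at level $\delta/2$, and substitute (3) into (2). ∎

**Corollary 2.** *Under the conditions of Theorem 1, inequality $(\star)$ holds with probability at least $1-\delta$, even with its Rademacher terms deleted, in each of the following cases:*

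1. *independent outcomes, for every way of choosing the core-sets;*
2. *shared outcomes, if the selection rule ensures $n_t\ge m_t/4$ for both $t$.*

*Proof.* In both cases $n_t\ge m_t/4$. The large parenthesis in Theorem 1 is then at most $3\sqrt{1/m_0+1/m_1}\le3\sum_tm_t^{-1/2}$. ∎

**Remark.** This is the entire proof, including the causal bound that Qin et al. import. The saving comes from (3), which passes directly from the population to the covariates, and from the covariates to the observed outcomes. Both random errors are plain sums, and each is handled for the two groups at once. Symmetrization, contraction, and McDiarmid's inequality, on which a Rademacher bound rests, are not needed.

## 5. The Uniform Bound

The published statement names $f$ before the probability, as Theorem 1 does. Its Rademacher terms suggest a stronger reading, in which one event serves all hypotheses. We treat that reading here. Section 4 does not depend on this section.

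We use two standard facts (see Mohri et al., 2018). Let $(u_j,v_j)$ be independent pairs, let $w_j\ge0$ be constants, and put $L_j(f)=l(v_j,f(u_j,t))$. First, symmetrization, followed by contraction with the $\lambda$-Lipschitz maps $s\mapsto w_jl(v_j,s/w_j)$ for $w_j>0$, gives
$$
\mathbb E\sup_{f\in\mathcal H}\sum_jw_j\big(\mathbb EL_j(f)-L_j(f)\big)\le2\lambda\,\mathbb E\sup_{f\in\mathcal H}\sum_j\sigma_jw_jf(u_j,t).\tag{4}
$$
Second, suppose that a function of independent variables changes by at most $Mw_j$ when its $j$th variable changes. By McDiarmid's inequality, it exceeds its mean by more than $M\sqrt{\frac12\ln(1/\delta)\sum_jw_j^2}$ with probability at most $\delta$.

**Theorem 3.** *Let Assumption 1 hold, and fix $\lambda_l$, $C_\Phi$, and $\mathrm G$. Set $\rho_t=0$ for independent outcomes, and $\rho_t=\mathbb E_\sigma\sup_{f\in\mathcal H}\sum_{j\in J_t}\sigma_jw_jf(u_j,t)$ for shared outcomes. With probability at least $1-\delta$, every $f\in\mathcal H$ that meets Assumption 2 satisfies*
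$$
\epsilon_{\rm PEHE}(h)\le A(f)+\sum_t\left(4\lambda\big(\mathfrak R_{m_t}(\mathcal H)+\rho_t\big)+2M\Big(\frac1{\sqrt{m_t}}+\frac1{\sqrt{n_t}}\Big)\sqrt{\frac{\ln(4/\delta)}2}\right).
$$
*In particular, for independent outcomes, $(\star)$ holds uniformly with both occurrences of $6$ replaced by $4$.*

*Proof.* Put $\kappa=M\sqrt{\ln(4/\delta)/2}$. By (2), it suffices to show for each $t$ that, with probability at least $1-\delta/2$, all such $f$ satisfy
$$
\epsilon_t\le\hat\epsilon_t+rC_M+2\lambda\big(\mathfrak R_{m_t}(\mathcal H)+\rho_t\big)+\kappa/\sqrt{m_t}+\kappa/\sqrt{n_t}.\tag{5}
$$

*Shared outcomes.* Since $g_t(z_i)=\mathbb E[l(y_i,f(z_i,t))\mid z_i]$, Jensen's inequality and (4) give $\mathbb E\sup_fU_t\le2\lambda\mathfrak R_{m_t}(\mathcal H)$. Given the design, (4) also bounds the mean of $\sup_fW_t$ by $2\lambda\rho_t$. Apply McDiarmid's inequality to each supremum at level $\delta/4$, conditionally for the second. Then (3) gives (5).

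*Independent outcomes.* Translate $\mathcal Y$ into $[-\sqrt M/2,\sqrt M/2]$ and condition on the design. For $i\in I_t$, write $q=q_t(\cdot\mid z_i)$ and $q'=q_t(\cdot\mid z_{a(i)})$. Independently over $i$, take a maximal coupling (Lindvall, 1992) of $y_i'\sim q'$ with an auxiliary $\tilde y_i\sim q$. The two agree on the common mass $\min(q,q')$. On the event $\tilde y_i\ne y_i'$, their sub-densities are $(q'-q)_+$ and $(q-q')_+$, respectively.

Let
$$
\Delta_i=\sup_{b\in\mathcal Y}\big[l(\tilde y_i,b)-l(y_i',b)\big]\in[0,M].
$$
This variable does not depend on $f$, and it vanishes when $\tilde y_i=y_i'$. Since $|l(y,b)-b^2|\le y^2+\sqrt M|y|$,
$$
\mathbb E[\Delta_i\mid\text{design}]\le\int_{\mathcal Y}\big(y^2+\sqrt M|y|\big)\,|q-q'|\,dy\le\lambda_pr\Big(\frac1{12}+\frac14\Big)M^{3/2}=\frac{\lambda_prM^{3/2}}3 .
$$
Assumption 2 gives $l(\tilde y_i,f(z_i,t))\le l(y_i',f(z_{a(i)},t))+\lambda_lr+\Delta_i$. Apply (1) to the $\Delta_i$ with $c_i=-1/m_t$. With probability at least $1-\delta/4$, all $f$ under consideration satisfy
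$$
\tilde\epsilon_t:=\frac1{m_t}\sum_{i\in I_t}l(\tilde y_i,f(z_i,t))\le\hat\epsilon_t+rC_M+\kappa/\sqrt{m_t}.
$$
Unconditionally, the pairs $(z_i,\tilde y_i)$ form an i.i.d. sample from group $t$. By (4) and McDiarmid's inequality, with probability at least $1-\delta/4$, all $f\in\mathcal H$ satisfy
$$
\epsilon_t\le\tilde\epsilon_t+2\lambda\mathfrak R_{m_t}(\mathcal H)+\kappa/\sqrt{m_t}.
$$
Since $n_t=m_t$, the last two bounds give (5). ∎

## 6. Counterexample

We now show that $(\star)$ cannot hold without restriction for shared outcomes. The example is a randomized trial with a single fixed hypothesis.

**Proposition 4.** *For each $\eta\in(0,1/2]$, there is an instance meeting all the assumptions of Section 3 with the following property. Suppose that outcomes are shared, $|S_0|+|S_1|\le B$, and $m_0,m_1\ge5\eta^{-4}\ln(6/\delta)$. Then, for every $C_Y\ge0$, inequality $(\star)$ fails with probability at least $(1-\eta)^B$.*

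*Proof.* Take $\mathcal X=\mathcal Z=\mathcal Y=[0,1]$, and let $\Phi$ be the identity. Let $X,T,\xi$ be independent, with $X$ uniform and $T$ a fair coin. Let $\xi$ be uniform on $[0,\eta/5]$ with probability $1-\eta$, and uniform on $[1-\eta/5,1]$ otherwise. Set
$$
Y_0=\xi,\qquad Y_1=1-\xi,\qquad f(z,t)=t,\qquad\mathcal H=\{f\}.
$$
Let $\mathrm G$ consist of the 1-Lipschitz maps from $\mathcal Z$ to $\mathcal Y$. The assumptions hold with $M=C_\Phi=1$, $\lambda=2$, and $\lambda_l=\lambda_p=0$. The quantities $C_M$, $\mathrm{IPM}_{\mathrm G}$, and $\mathfrak R_{m_t}(\mathcal H)$ all vanish.

We have $h-\tau=2\mathbb E\xi$ and $\mathbb E\xi=\eta+\eta(1-2\eta)/10\ge\eta$. Hence $\epsilon_{\rm PEHE}(h)\ge4\eta^2$.

In either group, the loss of unit $j$ is $\xi_j^2$. With probability at least $(1-\eta)^B$, every core-set unit has $\xi_j\le\eta/5$. On this event $\hat\epsilon_t\le\eta^2/25$ for both $t$, so the right side of $(\star)$ is at most
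$$
\frac{4\eta^2}{25}+\frac{12\eta^2}{\sqrt{10}}<3.96\,\eta^2<\epsilon_{\rm PEHE}(h).\qquad∎
$$

**Remark.** Take $\eta=1/2$, $B=2$, $\delta=1/8$, and $m_0=m_1=320$. Then $(\star)$ fails with probability at least $1/4>\delta$, while $n_t=m_t/320$. So the number $4$ in Corollary 2 cannot be replaced by $320$. For any fixed $B$ and $\delta$, a small $\eta$ and a large pool bring the failure probability arbitrarily close to one.

Since (2) is correct, the error in Qin et al. lies in their Lemma 3, which bounds $\epsilon_t-\hat\epsilon_t$. The example also shows why $n_t$ appears. With the largest admissible $C_Y$, the difference $\epsilon_{\rm PEHE}(h)-A(f)$ equals $2(W_0+W_1)$ exactly. Given the design, it has mean zero and variance $4\operatorname{Var}(\xi^2)(1/n_0+1/n_1)$.

## 7. Conclusion

A core-set bound for HTE estimation follows from two elementary inequalities and two uses of Hoeffding's inequality. With independent outcomes, this yields the inequality of Qin et al. in a sharper form, and a coupling gives a version uniform over hypotheses. With shared outcomes, their inequality is false in general, and the same short proof gives a corrected bound in terms of the effective sample size. As in the published theorem, the representation is fixed. Our results do not cover the loop in their QHTE algorithm, which relearns $\Phi$ from earlier outcomes before choosing new queries.

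## References

Equilbey, F. Does coverage explain core-set active learning? Mean, max, and the choice of distance. arXiv:2611.30450, 2026.

Gretton, A., Smola, A., Huang, J., Schmittfull, M., Borgwardt, K., and Schölkopf, B. Covariate shift by kernel mean matching. In *Dataset Shift in Machine Learning*. MIT Press, 2009.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Kish, L. *Survey Sampling*. Wiley, 1965.

Lindvall, T. *Lectures on the Coupling Method*. Wiley, 1992.

Loog, M. Nearest neighbor-based importance weighting. In *IEEE International Workshop on Machine Learning for Signal Processing*, 2012.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, 2nd edition, 2018.

Portier, F., Truquet, L., and Yamane, I. Nearest neighbor sampling for covariate shift adaptation. arXiv:2312.09969, 2023.

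Qin, T., Wang, T.-Z., and Zhou, Z.-H. Budgeted heterogeneous treatment effect estimation. In *Proceedings of the 38th International Conference on Machine Learning*, pp. 8693–8702, 2021.

Sener, O. and Savarese, S. Active learning for convolutional neural networks: A core-set approach. In *International Conference on Learning Representations*, 2018.

Shalit, U., Johansson, F. D., and Sontag, D. Estimating individual treatment effect: Generalization bounds and algorithms. In *Proceedings of the 34th International Conference on Machine Learning*, pp. 3076–3085, 2017.

Wen, H., Chen, T., Gong, M., Chai, L. K., Sadiq, S., and Yin, H. Enhancing treatment effect estimation via active learning: A counterfactual covering perspective. In *Proceedings of the 42nd International Conference on Machine Learning*, 2025.
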